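# COUNTING GRAPH SUBSTRUCTURES WITH TWO COVARIANCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph Neural Networks (GNNs) with random node input produce deterministic, equivariant features once their output is averaged over that input. Kanatsoulis & Ribeiro (2024) showed that these features count cycles with 3 to 7 nodes and small quasi-cliques in every graph. With a second, graph-dependent input, they also count 8-node cycles and 4-node cliques. Their proof combines high-order moment tensors with a separate counting formula for each substructure. We replace it with one short argument, in which a covariance of white noise tests whether two nodes are adjacent, a second covariance tests whether they are distinct, and message passing sums the product of these tests. The argument uses only the first two moments of the input channels. It applies to every connected substructure, at the node and graph levels, and one random scalar per node suffices.

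## 1 INTRODUCTION

Graph Neural Networks (GNNs) build node representations by exchanging messages along edges. A natural measure of their expressive power is the family of substructures they can count. When all nodes receive the same input, this family does not even contain the triangle (Arvind et al., 2020; Chen et al., 2020).

Kanatsoulis & Ribeiro (2024), cited below as KR, study GNNs that receive a random input and end with an expectation. Their main result is that one such GNN, with fixed weights, counts a given short cycle or small quasi-clique in all graphs (Theorems 4.2–4.5 and K.1 of KR). They extend it to 4-node cliques and 8-node cycles with an auxiliary input built from the triangles of the graph (Theorems 6.2 and 6.3). The proof computes moment tensors and matches them, term by term, with formulas of Perepechko & Voropaev (2009) and Barik & Reddy (2023). The node-level case alone takes several pages of matrix identities. This leads to the following question.

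**Problem Definition 1.1** *Can the counting ability of GNNs with random input be proved directly, by an argument that is the same for every substructure?*

We show that it can. A tuple of nodes forms a copy of a pattern when certain pairs are adjacent and the remaining pairs are distinct. Both conditions are covariances, and covariances from independent input channels multiply. Our contributions are the following.

(C1) We give a short, self-contained proof of the counting theorem. It needs no tensor algebra, counting formulas, or case analysis.

(C2) The same proof covers every connected pattern, induced or not, with an input that is independent of the edges of the graph.

(C3) The proof applies to ordinary inputs, such as Gaussian noise or random signs. This matters because no real random variable has all the moments prescribed in KR. We also treat those moments as formal rules.

**Related work:** Three groups of results are close to ours. The first concerns GNNs with random input. Abboud et al. (2021) prove universality on graphs of bounded size. Kanatsoulis et al. (2025) use the theorem of KR to count cycles with up to 7 nodes. Peltonen et al. (2026) count cycles with 3 to 5 nodes using the estimator of Hutchinson (1990), and our adjacency test is that estimator applied to an off-diagonal entry. Nerem et al. (2026) detect trees in graphs of any size with the color coding of Alon et al. (1995).

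The second group expands subgraph counts into homomorphism counts (Curticapean et al., 2017; Zhang et al., 2024; Gai et al., 2025). This avoids explicit formulas, but requires an examination of the homomorphic images of the pattern.

The third group, from data streams, is the closest in technique. Assigning an independent random vector to each constraint is the method of Dobra et al. (2002) for estimating join sizes. Kane et al. (2012) and Handjani et al. (2023) give unbiased estimators for arbitrary subgraph counts. They multiply sums taken over the whole edge set, and enforce distinctness by a separate mechanism based on roots of unity or colors. We borrow their principle that unwanted tuples should vanish in expectation. What we add is to treat distinctness as one more covariance, and to evaluate the resulting product by local message passing.

## 2 MESSAGE-PASSING GNNS

Let $\mathcal G$ be a simple undirected graph with nodes $1,\dots,N$ and adjacency matrix $\boldsymbol S$. We write $\odot$ for the entrywise product, and apply scalar functions to vectors entrywise.

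We use the model of KR (their Equation 1) with sum aggregation and one expectation after the last layer:

$$
\boldsymbol X^{(l)}=g^{(l)}\big(\boldsymbol X^{(l-1)},\,\boldsymbol S\boldsymbol X^{(l-1)}\big),\qquad \boldsymbol y=\mathbb E\big[\boldsymbol X^{(L)}\big]. \tag{1}
$$

Here $g^{(l)}$ is a multi-layer perceptron applied at each node, and its activation is the square, one of the powers used in KR. Since $4ab=(a+b)^2-(a-b)^2$, affine maps and squares compute every polynomial exactly. We may therefore take $g^{(l)}$ to be any polynomial map. In particular, it can carry earlier features forward.

Such a GNN can sum over trees, by a standard recursion (see, e.g., Dell et al., 2018). Suppose it has computed signals $\boldsymbol q_1,\dots,\boldsymbol q_k\in\mathbb R^N$, which we call *gates*. Let $T$ be a tree on $\{1,\dots,k\}$ with root $r$. Working from the leaves upward, at most $k-1$ further layers compute

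$$
\boldsymbol h_i=\boldsymbol q_i\odot\bigodot_{j\text{ child of }i}\boldsymbol S\boldsymbol h_j . \tag{2}
$$

Write $\boldsymbol z_r$ for the signal $\boldsymbol h_r$ obtained at the root. Expanding each product with $\boldsymbol S$ introduces one summation index for each vertex other than $r$, so

$$
\boldsymbol z_r[v]=\sum_{\substack{(v_1,\dots,v_k)\\ v_r=v}}\ \prod_{ij\in E(T)}\boldsymbol S[v_i,v_j]\ \prod_{i=1}^k\boldsymbol q_i[v_i]. \tag{3}
$$

A *pattern* is a connected simple graph $F$ on $\{1,\dots,k\}$, with $k\ge2$. A tuple $(v_1,\dots,v_k)$ is an *embedding* of $F$ if its entries are distinct and $\boldsymbol S[v_i,v_j]=1$ for all $ij\in E(F)$. A GNN *counts* $F$ if, for every graph $\mathcal G$ and node $v$, the output $\boldsymbol y[v]$ is the number of subgraphs of $\mathcal G$ that are isomorphic to $F$ and contain $v$. The sum readout $\boldsymbol 1^T\boldsymbol y/k$ is then the total number of copies of $F$.

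## 3 STUDYING GNNS WITH WHITE INPUT

A random vector $\boldsymbol x\in\mathbb R^N$ is *white* if $\mathbb E[\boldsymbol x]=\boldsymbol 0$ and $\mathbb E[\boldsymbol x\boldsymbol x^T]=\boldsymbol I$. These are the first two moment conditions of KR. They immediately give

$$
\mathbb E\big[(\boldsymbol 1+\boldsymbol x)(\boldsymbol S\boldsymbol x)^T\big]=\boldsymbol S,
\qquad
\mathbb E\big[(\boldsymbol 1+\boldsymbol x)(\boldsymbol 1-\boldsymbol x)^T\big]=\boldsymbol 1\boldsymbol 1^T-\boldsymbol I. \tag{4}
$$

The $(u,v)$ entry of the first matrix indicates that $u$ and $v$ are adjacent. That of the second indicates that they are distinct. In both tests, one factor is available at $u$ and the other at $v$, however far apart these nodes are.

## 4 COUNTING SUBSTRUCTURES WITH WHITE INPUT

Fix a pattern $F$. Take independent white vectors $\boldsymbol x^{ij}$, one for each pair $1\le i<j\le k$, and set

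$$
\boldsymbol a^{ij}=\boldsymbol 1+\boldsymbol x^{ij},\qquad
\boldsymbol b^{ij}=\begin{cases}\boldsymbol S\boldsymbol x^{ij}, & ij\in E(F),\\ \boldsymbol 1-\boldsymbol x^{ij}, & ij\notin E(F),\end{cases}
\qquad
\boldsymbol q_i=\bigodot_{j>i}\boldsymbol a^{ij}\odot\bigodot_{j<i}\boldsymbol b^{ji}. \tag{5}
$$

One layer of (1) computes these gates. For any tuple of nodes, group the factors of $\prod_i\boldsymbol q_i[v_i]$ by pair. The groups are independent and integrable, so (4) gives

$$
\mathbb E\Big[\prod_{i=1}^k\boldsymbol q_i[v_i]\Big]
=\prod_{i<j}\mathbb E\big[\boldsymbol a^{ij}[v_i]\,\boldsymbol b^{ij}[v_j]\big]
=\begin{cases}1, & (v_1,\dots,v_k)\text{ is an embedding of }F,\\ 0,&\text{otherwise.}\end{cases} \tag{6}
$$

Adjacent pairs need no distinctness test, because $\boldsymbol S$ has zero diagonal. Substituting (6) into (3) yields the main theorem, as written out in Appendix A.

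**Theorem 4.1 (Connected substructures)** *Let $F$ be a pattern with $k$ vertices, and let $D=\binom k2$. For each of the following inputs, some GNN of the form (1) counts $F$:*

*(a) any $D$ independent white vectors;*

*(b) a single vector with i.i.d. entries, uniform on a fixed set of $2^D$ real numbers.*

*The GNN has at most $k+1$ layers, and its width and weights do not depend on the graph or its size. The same holds for induced copies of $F$.*

Taking $F$ to be a cycle, a chordal cycle, or a clique gives all the counts in Theorems 4.2–4.5, 6.2, 6.3, and K.1 of KR, without their auxiliary triangle input. Their remaining counting result, Theorem 4.1, concerns the connected components of a finite family of graphs. It follows as well (Appendix B).

**Corollary 4.2 (Connected components)** *For every $n$, some GNN of the form (1) with sum readout returns the number of connected components of every graph whose components have at most $n$ nodes.*

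**Remark 4.3** *As in KR, these statements concern the exact expectation. We do not bound the number of samples needed to estimate it.*

## 5 THE ORIGINAL MOMENT CONDITIONS

The proof of Theorem 4.1 does not use this section, whose purpose is to compare our input with that of KR. They describe a single vector $\boldsymbol x$ in two ways:

(I) The entries are independent, with $\mathbb E[x_u]=0$ and $\mathbb E[x_u^p]=1$ for all $p\ge2$.

(II) $\mathbb E[x_u]=0$, and for $m\ge2$, the moment $\mathbb E[x_{u_1}\cdots x_{u_m}]$ is $1$ if $u_1=\dots=u_m$ and $0$ otherwise.

No real random vector satisfies either description, since $w_u=x_u^2-x_u$ would have $\mathbb E[w_u]=1$ and $\mathbb E[w_u^2]=0$. The two also disagree on $\mathbb E[x_u^2x_v^2]$ for $u\ne v$. We claim no priority for these observations; Peltonen et al. (2026) also comment on the limits of the guarantees in KR.

Each description does define a linear functional on polynomials, which can replace the expectation in (1). Both satisfy (4), so Theorem 4.1(a) holds unchanged for independent copies under either rule.

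The counts of KR can also be obtained from a single copy. Under (I), the signal $\boldsymbol w=\boldsymbol x^2-\boldsymbol x$ cancels every walk that revisits a node before closing, and the node-level count of $k$-cycles is simply

$$
\boldsymbol y=\tfrac12\,\mathbb E\Big[\boldsymbol x\odot\big(\boldsymbol S\,\mathrm{Diag}(\boldsymbol w)\big)^{k-1}\boldsymbol S\boldsymbol x\Big],\qquad k\ge3. \tag{7}
$$

Appendix C proves (7) together with the following statement.

**Proposition 5.1 (Formal moments)** *With the single input $\boldsymbol x$, GNNs of the form (1) count:*

- *under (I), every cycle, every cycle with one chord, and every clique;*
- *under (II), the cycles with 3 to 7 nodes, and the 4- and 5-node cycles with one chord.*

The second list consists of the patterns that KR count without their auxiliary input.

## 6 CONCLUSION

The ability of GNNs with random input to count substructures follows from the two covariances in (4) and the tree sum in (3). Tuples with repeated nodes have expectation zero from the start, so no correction terms have to be found. For this reason the same proof handles a triangle, an 8-node cycle, and any other connected pattern.

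## REFERENCES

R. Abboud, İ. İ. Ceylan, M. Grohe, and T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. *IJCAI*, 2021.

N. Alon, R. Yuster, and U. Zwick. Color-coding. *Journal of the ACM*, 1995.

V. Arvind, F. Fuhlbrück, J. Köbler, and O. Verbitsky. On Weisfeiler-Leman invariance: Subgraph counts and related graph properties. *Journal of Computer and System Sciences*, 2020.

Barik and Reddy, 2023. Subgraph counting formulas, as cited in Appendices H and J of KR.

Z. Chen, L. Chen, S. Villar, and J. Bruna. Can graph neural networks count substructures? *NeurIPS*, 2020.

R. Curticapean, H. Dell, and D. Marx. Homomorphisms are a good basis for counting small subgraphs. *STOC*, 2017.

H. Dell, M. Grohe, and G. Rattan. Lovász meets Weisfeiler and Leman. *ICALP*, 2018.

A. Dobra, M. Garofalakis, J. Gehrke, and R. Rastogi. Processing complex aggregate queries over data streams. *SIGMOD*, 2002.

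J. Gai, Y. Du, B. Zhang, H. Maron, and L. Wang. Homomorphism expressivity of spectral invariant graph neural networks. *ICLR*, 2025.

S. Handjani, D. Jungreis, and M. Tiefenbruck. Using colors and sketches to count subgraphs in a streaming graph. arXiv:2302.12210, 2023.

M. F. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Communications in Statistics – Simulation and Computation*, 1990.

C. I. Kanatsoulis and A. Ribeiro. Counting graph substructures with graph neural networks. *ICLR*, 2024.

C. I. Kanatsoulis, E. Choi, S. Jegelka, J. Leskovec, and A. Ribeiro. Learning efficient positional encodings with graph neural networks. *ICLR*, 2025.

D. M. Kane, K. Mehlhorn, T. Sauerwald, and H. Sun. Counting arbitrary subgraphs in data streams. *ICALP*, 2012.

R. R. Nerem, M. Black, A. Vasileiou, C. Morris, and Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.

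S. Peltonen, H. Ç. Bilgi, and K. Atasu. Random probing for structural self-interactions in graph neural networks. arXiv:2610.18164, 2026.

Perepechko and Voropaev, 2009. Cycle and path counting formulas, as cited in Appendices G and K of KR.

B. Zhang, J. Gai, Y. Du, Q. Ye, D. He, and L. Wang. Beyond Weisfeiler-Lehman: A quantitative framework for GNN expressiveness. *ICLR*, 2024.

## A PROOF OF THEOREM 4.1

**Input (a).** Use the gates (5), and let $T$ be a spanning tree of $F$. By (6), only embeddings contribute to the expectation of (3). Each contributes $1$, because the edges of $T$ are edges of $F$. Hence $\mathbb E[\boldsymbol z_r[v]]$ is the number of embeddings with $v_r=v$.

Run the recursion for all $k$ roots in parallel. Each copy of $F$ containing $v$ arises from exactly $|\mathrm{Aut}(F)|$ embeddings, and each of these has $v$ in exactly one position. Therefore

$$
\boldsymbol y=\mathbb E\Big[\frac1{|\mathrm{Aut}(F)|}\sum_{r=1}^k\boldsymbol z_r\Big]
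$$

counts $F$. The GNN uses one layer for the gates and at most $k-1$ for the recursion.

**Input (b).** Let $\Omega$ be the set of values, and fix a bijection $\Omega\to\{-1,1\}^D$. By Lagrange interpolation, it is the restriction of a polynomial map, which one extra layer applies at every node. The result consists of $ND$ independent uniform signs, that is, $D$ independent white vectors. Now apply (a).

**Induced copies.** For $ij\notin E(F)$, use $\boldsymbol b^{ij}=\boldsymbol 1-\boldsymbol x^{ij}-\boldsymbol S\boldsymbol x^{ij}$ instead. By (4), the resulting test is $\boldsymbol 1\boldsymbol 1^T-\boldsymbol I-\boldsymbol S$, the indicator of distinct, non-adjacent nodes. The rest of the proof is unchanged. ∎

## B PROOF OF COROLLARY 4.2

For connected graphs $H$, define $c(H)$ by induction on the number of nodes so that $\sum_U c(H[U])=1$. Here $U$ ranges over the nonempty node sets that induce connected subgraphs. In an arbitrary graph $\mathcal G$, each such set lies in one component, so $\sum_U c(\mathcal G[U])$ is the number of components.

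When the components have at most $n$ nodes, this sum equals $N$ plus a fixed linear combination of induced counts of patterns with at most $n$ vertices. A constant feature supplies $N$. The networks of Theorem 4.1, run in parallel on $\binom n2$ shared channels, supply the rest. ∎

## C PROOF OF PROPOSITION 5.1

By the argument of Appendix A, it suffices to find gates whose expected product is the indicator of an embedding, on those tuples that map the edges of $T$ to edges.

### C.1 RULE (I)

For a polynomial in one entry, rule (I) reads $\mathbb E[P(x)]=P(1)-P'(0)$, as one checks on monomials. Put $w=x^2-x$.

**Cycles with at most one chord.** For $t\ge1$, the polynomial $x^sw^t$ vanishes at $1$, and vanishes to order $s+t$ at $0$. Its expectation is thus $1$ if $(s,t)=(0,1)$ and $0$ otherwise. Consequently, a product of factors $x_u$ and $w_u$ has expectation $1$ if each $w$ is the only factor at its node and no $x$ is alone at its node. Otherwise it has expectation $0$.

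Let $a$ be a vertex of $F$, chosen as an end of the chord if there is one. Let $T$ consist of the path $F-a$ and one cycle edge at $a$. Let $B$ be the set of the one or two other neighbors of $a$. Set $\boldsymbol q_a=\boldsymbol x$, set $\boldsymbol q_i=\boldsymbol w\odot\boldsymbol S\boldsymbol x$ for $i\in B$, and set $\boldsymbol q_i=\boldsymbol w$ otherwise.

After expanding $\boldsymbol S\boldsymbol x$, each term of $\prod_i\boldsymbol q_i[v_i]$ has two or three factors $x$. It survives exactly when all of them lie at $v_a$ and the nodes $v_1,\dots,v_k$ are distinct. The expected product is therefore $\prod_{i\in B}\boldsymbol S[v_i,v_a]$ on distinct tuples and $0$ on all others, as required. For a cycle rooted at $a$, this gives (7), since each cycle through $v$ has two embeddings with $v_a=v$.

**Cliques.** Put $e=1-x^2$. Then $\mathbb E[w^te^p]$ is $1$ if $t=1$ or $t=p=0$, and is $0$ otherwise. So for any polynomial $R$, the expectation of $w_{v_1}\cdots w_{v_k}R(\boldsymbol e)$ vanishes if a node repeats. Otherwise it equals $R(\boldsymbol 1_U)$, where $\boldsymbol 1_U$ is the indicator of $U=\{v_1,\dots,v_k\}$.

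Take every gate to be $\boldsymbol w\odot\binom{\boldsymbol S\boldsymbol e}{k-1}$. On distinct tuples, the expected product is $\prod_i\binom{d_i}{k-1}$, where $d_i\le k-1$ is the degree of $v_i$ in $\mathcal G[U]$. This is the indicator that $U$ is a clique.

### C.2 RULE (II)

Here we follow the known homomorphism route, with the criterion that Zhang et al. (2024) give for subgraph GNNs. We include the full argument.

Let $Q$ be a connected graph with a vertex $a$ such that $Q-a$ is a forest. Extend this forest to a spanning tree $T$. The remaining edges join $a$ to a set $B$. If $B$ is empty, let all gates be $\boldsymbol 1$. Otherwise, set $\boldsymbol q_a=\boldsymbol x$, set $\boldsymbol q_i=\boldsymbol S\boldsymbol x$ for $i\in B$, and let the other gates be $\boldsymbol 1$. Under (II), the expected product is $\prod_{i\in B}\boldsymbol S[v_i,v_a]$. Hence the expectation of (3) is the number of homomorphisms $Q\to\mathcal G$ that send $r$ to $v$.

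Embeddings of $F$ are the homomorphisms selected by the factor $\prod_{i<j}(1-\boldsymbol I[v_i,v_j])$. Expanding this product writes each rooted embedding count as a fixed linear combination of rooted homomorphism counts of quotients $Q$ of $F$. Quotients with loops contribute zero, and parallel edges can be merged. It remains to find the vertex $a$ in each loopless quotient.

**Cycles with at most 7 nodes.** The graph $Q$ is traced by a closed walk with at most 7 steps. If no vertex repeats, any $a$ works. If $u$ repeats, at least four steps touch $u$, so $Q-u$ has at most three edges. Thus $u$ works unless those edges form a triangle.

In that case $u$ is visited exactly twice, and the three other steps split as $3+0$ or $2+1$ between the visits. With suitable names, the walk is

$$
u\,a\,b\,c\,a\,u\,d\,u,\qquad u\,a\,b\,c\,u\,a\,c\,u,\qquad\text{or}\qquad u\,a\,b\,c\,u\,c\,a\,u,
$$

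where $d$ may belong to the triangle. In each case $Q-a$ has at most two edges, so it is a forest.

**The 4- and 5-node cycles with one chord.** For $Q=F$, take an end of the chord. Any two non-adjacent vertices of $F$ have a common neighbor, so a proper loopless quotient has at most four vertices and five edges. If it has four vertices, two of them are non-adjacent, and we delete one of the others. If it has fewer, any vertex works. ∎
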